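# Sharp limits of stratified data Shapley estimation when the utility is test accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduced data Shapley (VRDS) values each of $n$ training points from $m$ marginal contributions, giving coalitions of size $k$ a share proportional to $(k+1)^a$. We determine how far its variance can be lowered by changing both the allocation and the learning algorithm. The setting is binary classification with i.i.d. data, and the utility is accuracy on $T$ test points. Fix a countable VC class with at least two members, and require expected excess risk at most $\varepsilon\in[C_0/\sqrt n,1/32]$ on coalitions of at least $n/4$ points. Over all such learners and all fixed allocations, the smallest worst-case expected variance has order $(t+t^2/\varepsilon)/(mn)$, where $t=\min(n,T)^{-1/2}$. Subsampled empirical risk minimization attains this order with every $a\in(-1,-1/2)$, the interior of the interval previously suggested by experiment. For thresholds under a margin condition, we also find the optimal variance of individual strata among symmetric rate-optimal learners.

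## 1 Introduction

Data Shapley pays each training point its average marginal contribution to the performance of a model (Ghorbani and Zou, 2019; Jia et al., 2019). The average is usually estimated by sampling, so two valuations of the same data disagree. The variance of the estimator measures this disagreement.

Wu et al. (2022) reduce the variance by stratifying coalitions by size. Their method, VRDS, gives stratum $k$ a share of the samples proportional to $(k+1)^a$. They motivate $a=-1$ by uniform stability, which bounds marginal contributions by $O(1/k)$. Such a bound would give variance $O(\log^2 n/(mn^2))$. Their experiments use test accuracy, which the stability argument does not cover, and lead them to recommend $a\in[-1,-1/2]$.

This leaves three questions. *How small can the variance of VRDS be when the utility is accuracy? Can a more stable learner lower it? Is there a reason for the interval $[-1,-1/2]$?*

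We answer them for binary classification with i.i.d. data, in the worst case over distributions. An accurate classifier must sometimes change its prediction because of one label. These changes are rare and abrupt, and they force a variance at least of order $\sqrt n/\log^2 n$ times the one suggested by stability. Giving up accuracy helps only until the excess risk reaches the resolution of the test set.

Section 2 reviews earlier work and lists the contributions. Section 3 fixes the model, and Section 4 states the results. Section 5 works out examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work and Contribution

Stratification by coalition size goes back to Maleki et al. (2013), and Castro et al. (2017) study its optimal allocation. Wu et al. (2022) and Watson et al. (2022, 2023) choose allocations from stability bounds. Tamine et al. (2026) analyze stratified sampling for smooth utilities. These guarantees take the ranges, variances or smoothness of the game as given. We ask which stratum variances a classifier can have. Other estimators sample utilities and reuse each evaluation for all players (Jia et al., 2019; Kolpaczki et al., 2024; Witter et al., 2025). Proposition 4.1 applies their idea.

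In learning theory, it is known that uniform stability is too strong for the zero-one loss (Bousquet and Elisseeff, 2002; Kutin and Niyogi, 2002). Dwork and Feldman (2018) and Dagan and Feldman (2020) relate excess risk to the stability of a randomized prediction, and they obtain stability by subsampling. Chakraborty et al. (2026) give related trade-offs for estimation. Nachum et al. (2025) use the instability of the majority rule to limit cross-validation.

These results do not bound our quantity from below. It is a variance over the coalitions of one fixed data set, and a point can have a large marginal contribution with no variance at all.

We borrow three further ideas. Integrating over the bias of a coin appears in the replicability lower bound of Impagliazzo et al. (2022). Mukherjee et al. (2006) show that the leave-one-out loss difference of empirical risk minimization (ERM) is nonnegative and relate its mean to generalization. Appendix B proves a weighted form of that relation. The peeling argument there is standard (Massart and Nédélec, 2006).

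Our contributions, all in the model of Section 3, are the following.

- **A lower bound for every accurate learner and every fixed allocation** (Theorem 4.1). Its test-set term holds for every feature distribution.
- **A matching upper bound for every countable VC class** (Theorems 4.2 and 4.3). It gives the minimax variance of VRDS up to constants and identifies the optimal exponents $a$, apart from the endpoint $-1/2$.
- **A sharp stratum-by-stratum law for thresholds under a margin condition** (Theorem 4.4). One distribution is hard for all symmetric rate-optimal learners, even when VRDS knows the true stratum variances.

## 3 Preliminaries

### 3.1 Data Shapley with Test Accuracy

Let $N=\{1,\dots,n\}$. The training points $z_i=(x_i,y_i)$ and $T$ test points are independent draws from a distribution $P$ on $\mathcal X\times\{0,1\}$.

A *learner* assigns a classifier $\mathcal A(S)$ to each $S\subseteq N$. It may depend measurably on $S$, on $(z_i)_{i\in S}$, and on an independent seed that is drawn once for the whole game. It is *symmetric* if, for each seed, it depends only on the multiset $\{z_i:i\in S\}$.

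For $S\ne\varnothing$, the utility $U(S)$ is the test accuracy of $\mathcal A(S)$, and $U(\varnothing)=0$. We allow $T=\infty$, meaning accuracy under $P$. Put $\Delta_i(S)=U(S\cup\{i\})-U(S)$. Let $\phi_{i,k}$ and $\sigma_{i,k}^2$ be the mean and variance of $\Delta_i(S)$ over a uniform $k$-subset $S$ of $N\setminus\{i\}$, with the data and seed fixed. The data Shapley value is $\phi_i=\frac1n\sum_{k=0}^{n-1}\phi_{i,k}$. Note that $\sigma_{i,0}=0$.

### 3.2 The Variance of VRDS

VRDS estimates $\phi_{i,k}$ from $m_k$ independent uniform coalitions, where $\sum_km_k=m$. Its sampling variance, averaged over players, data and seed, is

$$V=\frac1{n^2}\sum_{k}\frac{s_k^2}{m_k},\qquad s_k^2=\frac1n\sum_i\mathbb E\,\sigma_{i,k}^2 .$$

We allow positive real $m_k$. When $m\ge n$, rounding them up at most doubles the budget. The *power allocation* with exponent $a$ has $m_k\propto(k+1)^a$. Permutation sampling has at least the variance of $a=0$, so our lower bounds apply to it too.

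By Cauchy–Schwarz, $V\ge(\sum_ks_k)^2/(n^2m)$. An oracle that uses $m_k\propto\sigma_{i,k}$ separately for each player and data set achieves the optimum identified by Wu et al. (2022):

$$V^\circ=\frac1{n^3m}\sum_i\mathbb E\Big(\sum_k\sigma_{i,k}\Big)^2 .$$

### 3.3 Accurate Learners

Let $\mathcal H$ be a countable, enumerated class of classifiers with VC dimension $d<\infty$. Write $R(h)=P(h(x)\neq y)$ and $\mathcal E(h)=R(h)-\inf_{\mathcal H}R$. *ERM* returns the first member of $\mathcal H$ with the fewest training errors. Other learners may return classifiers outside $\mathcal H$.

**Definition 3.1.** A learner is *$\varepsilon$-accurate* if $\mathbb E\,\mathcal E(\mathcal A(S))\le\varepsilon$ for every $P$ and every $S$ with $|S|\ge n/4$.

**Definition 3.2.** Let $0<\beta\le1$. A distribution $P$ has *margin exponent* $\beta$, with constants $B$ and $\theta$, if some $h^*\in\mathcal H$ minimizes $R$ over $\mathcal H$ and $\rho(h)=P(h(x)\ne h^*(x))$ satisfies

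$$\rho(h)\le B\,\mathcal E(h)^\beta\quad(h\in\mathcal H),$$

$$P\big(\exists h\in\mathcal H:\ \rho(h)\le v,\ h(x)\ne h^*(x)\big)\le\theta v\quad(v>0).$$

Every distribution is said to have margin exponent $0$.

The first condition is that of Tsybakov (2004). The second bounds the disagreement coefficient (Hanneke, 2007), and for thresholds it always holds with $\theta=2$.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 4 Limits of Variance Reduced Data Shapley

Throughout, put

$$t=\min(n,T)^{-1/2},\qquad K=\{k:\ n/4\le k\le (n-1)/2\},\qquad m'=\sum_{k\in K}m_k\le m .$$

### 4.1 A Lower Bound for Every Learner

Given a feature distribution $P_X$, let $P_b$ draw $x\sim P_X$ and an independent label with $P(y=1)=(1+b)/2$.

**Theorem 4.1.** *Let $n\ge6$ and $0<\varepsilon\le1/32$. Suppose that, under both $P_{4\varepsilon}$ and $P_{-4\varepsilon}$, the expected risk of $\mathcal A(S)$ is within $\varepsilon$ of the Bayes risk whenever $|S|\ge n/4$. There is an absolute $c>0$ such that the following hold for every allocation.*

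*(a) For every $P_X$,*
$$\sup_{|b|\le4\varepsilon}V\ge\frac{c}{m'n\,T\varepsilon}.$$

*(b) If $P_X$ is a point mass,*
$$\sup_{|b|\le4\varepsilon}V\ge\frac{c}{m'n}\Big(t+\frac{t^2}{\varepsilon}\Big).$$

The learner may be randomized and may use the indices of the points. Part (a) covers continuous features. Part (b) shows that an obstruction remains with an infinite test set.

### 4.2 Attaining the Bound

For $k\ge1$ define

$$\gamma_k=k^{-1/(2-\beta)},\qquad f(k)=\gamma_k^{3/2}\sqrt{1+k/T}.$$

Here $\gamma_k$ is the usual learning rate under margin exponent $\beta$.

**Theorem 4.2.** *Let $P$ have margin exponent $\beta\in[0,1]$, and let $\mathcal A$ be ERM. For $|S|=k\ge1$ and $i\notin S$,*

$$\mathbb E\,\mathcal E(\mathcal A(S))^2\le C\gamma_k^2,\qquad s_k^2\le\mathbb E\,\Delta_i(S)^2\le Cf(k)^2 .$$

*The constant depends only on $d,B,\theta$, and only on $d$ when $\beta=0$.*

The first bound is classical. The second reflects that a new point changes the minimizer with probability $O(\gamma_k)$. A change moves the risk by about $\gamma_k$, and the test set adds noise of variance about $\gamma_k^\beta/T$.

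To reach the lower bound for small test sets, we cap the number of points that ERM uses.

> **Algorithm 1: ERM with cap $r$.**
> 1. Draw one uniform ordering of $N$ and keep it for the whole game.
> 2. Given $S$, retain its first $\min(r,|S|)$ members in that ordering.
> 3. Return ERM on the retained points.

**Theorem 4.3.** *Let $\mathcal H$ have at least two members. There is $C_0=C_0(d)$ such that, for $C_0/\sqrt n\le\varepsilon\le1/32$ and every $T$,*

$$\inf_{\varepsilon\text{-accurate }\mathcal A}\ \inf_{(m_k)}\ \sup_P\ V\ \asymp\ \frac1{mn}\Big(t+\frac{t^2}{\varepsilon}\Big),$$

*with constants depending only on $d$. For power allocations, with constants also depending on $a$:*

*(i) Every $a\in(-1,-1/2)$ attains this order, using Algorithm 1 with a cap $r\asymp\max(\varepsilon^{-2},t^{-2})$. For $T\ge n$ this learner is plain ERM.*

*(ii) If $a\le-1$, every $\varepsilon$-accurate learner misses this order by a factor of at least $c\log n$.*

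*(iii) If $a>-1/2$ and $T\ge n$, ERM misses it by a factor of at least $c\,n^{a+1/2}$.*

Thus no fixed allocation, and no change of learner that keeps the required accuracy, improves on the choice in (i) by more than a constant in the worst case.

### 4.3 Individual Strata and the Oracle Allocation

In Theorem 4.3 the distribution is chosen after the learner and the allocation. Under a margin condition it can be chosen first.

Let $\mathcal X=\{1,2,\dots\}$, and let $\mathcal H$ consist of the thresholds $h_\tau(x)=\mathbf 1[x\le\tau]$ for $\tau\in\{0,1,\dots,\infty\}$. Let $\mathcal P_\beta$ be the set of distributions with margin exponent $\beta$ and constants $B=24$, $\theta=2$. Put $F=\sum_{k=1}^{n-1}f(k)$.

**Theorem 4.4.** *For each $\beta\in(0,1)$ there is one distribution $P_*\in\mathcal P_\beta$ with the following property. Suppose a symmetric learner trained on $k$ points has expected excess risk at most $L\gamma_k$, for all $k\ge1$ and all $P\in\mathcal P_\beta$. Then there are $c,k_0$, depending only on $\beta$ and $L$, such that under $P_*$, for all $n\ge6k_0$ and all $T$:*

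*(a) $s_k^2\ge c\,\gamma_k^3(1+k/T)$ for $k_0\le k\le n/3$.*

*(b) Every allocation has $V\ge cF^2/(n^2m)$.*

*(c) The oracle has $V^\circ\ge cF^2/(n^2m)$ if $\beta\ne1/2$, and $V^\circ\ge cF^2/(n^2m\log n)$ if $\beta=1/2$.*

By Theorem 4.2, ERM satisfies the hypothesis and matches (a). With $m_k\propto f(k)$ and $f(0)=1$, it also matches (b) on all of $\mathcal P_\beta$. For $\beta\ne1/2$, knowing every $\sigma_{i,k}$ is therefore worth only a constant factor in the worst case.

### 4.4 Beyond Marginal Contributions

The lower bounds concern the sampling of marginal contributions. A different stratified estimator does better at essentially the same cost as the $2nm$ evaluations of VRDS.

**Proposition 4.1.** *For ERM and $n\ge2$, there is an unbiased estimator of $(\phi_i)_{i\in N}$ that uses at most $2nm+2n$ utility evaluations. For every $P$, its expected sampling variance, averaged over players, is at most $C(d)(\log^2n+n/T)/(n^2m)$.*

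**Remark 4.1.** ERM is $(C_0/\sqrt n)$-accurate. By Theorem 4.3, for large $n$ its worst-case VRDS variance exceeds this bound by a factor of at least $c\sqrt n/\log^2n$, whatever the allocation and the test size.

## 5 Examples

### 5.1 Arbitrary Distributions

The table gives the order of $m$ times the worst-case variance. The first row is the bound that stability would give if it applied.

| Method | $T\le n$ | $T\ge n$ |
|---|---|---|
| VRDS, if $\sigma_{i,k}=O(1/k)$ held | $\log^2n/n^2$ | $\log^2n/n^2$ |
| VRDS, best learner with $\varepsilon=1/32$ | $1/(n\sqrt T)$ | $n^{-3/2}$ |
| VRDS, best learner with $\varepsilon=C_0/\sqrt n$ | $1/(T\sqrt n)$ | $n^{-3/2}$ |
| Proposition 4.1 (upper bound) | $\log^2n/n^2+1/(nT)$ | $\log^2n/n^2$ |

### 5.2 A Linear Crossing

Let $x$ be uniform on $[-1,1]$ and $P(y=1\mid x)=(1+x)/2$. The classifier $\mathbf 1[x\ge\tau]$, for rational $\tau\in[-1,1]$, has $\rho=|\tau|/2$ and $\mathcal E=\tau^2/4$. So $\beta=1/2$ and

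$$f(k)=k^{-1}\sqrt{1+k/T}.$$

This profile has exponent $-1$ for $k\ll T$ and exponent $-1/2$ for $k\gg T$. Both ends of the recommended interval appear, although the learner is not uniformly stable. For this distribution $f$ is an upper bound. Theorem 4.4 shows that it is sharp for another distribution with the same margin exponent.

## 6 Conclusion

For binary classification with i.i.d. data and test accuracy, we determined the minimax variance of VRDS over accurate learners and fixed allocations. Exponents in $(-1,-1/2)$ already attain it, so a gain in order requires a different estimator. We did not settle the endpoint $a=-1/2$, the dependence on the VC dimension, or whether the oracle gains a logarithm at $\beta=1/2$.

## Appendix

We write $\mathbb E_S$ and $\operatorname{Var}_S$ for the mean and variance over a uniform $k$-subset of $N\setminus\{i\}$, with everything else fixed.

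### Appendix A. Proof of Theorem 4.1

Let $|b|\le4\varepsilon\le1/8$ and $q=(1+b)/2$, and fix $k\in K$. Draw a uniform player $i$ and an independent feature $x\sim P_X$. Put $g_Q=\mathcal A(Q)(x)$ and

$$Y_i(S)=g_{S\cup\{i\}}-g_S,\qquad D_i(S)=Y_i(S)\big|_{y_i=1}-Y_i(S)\big|_{y_i=0}.$$

Since $g_S$ does not depend on $y_i$, we have $D_i(S)\in\{-1,0,1\}$. Define $w_k(b)=\mathbb E\operatorname{Var}_SD_i$.

**(1) From predictions to accuracy.** Let $(x'_u,y'_u)$ be the test points, and let $Y_{i,u}$ be $Y_i$ evaluated at $x=x'_u$. Then $\Delta_i=\frac1T\sum_u(2y'_u-1)Y_{i,u}$. The signs $2y'_u-1$ are i.i.d. with mean $b$ and are independent of everything else. Averaging over them gives

$$\mathbb E_{y'}\sigma_{i,k}^2=b^2\operatorname{Var}_S\Big(\frac1T\sum_uY_{i,u}\Big)+\frac{1-b^2}{T^2}\sum_u\operatorname{Var}_SY_{i,u}.$$

For $T=\infty$ only the first term is present, with the average taken under $P_X$.

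Next, $\operatorname{Var}_SD_i\le2\operatorname{Var}_SY_i|_{y_i=1}+2\operatorname{Var}_SY_i|_{y_i=0}$. Each value of $y_i$ has probability at least $1/4$, so $\mathbb E\operatorname{Var}_SY_i\ge w_k(b)/8$. For a point mass, all $Y_{i,u}$ equal $Y_i$. Hence

$$s_k^2\ge \frac{c\,w_k(b)}{T}\ \text{ in general},\qquad s_k^2\ge c\Big(b^2+\frac1T\Big)w_k(b)\ \text{ for a point mass}.\tag{A.1}$$

**(2) The stratum means are small.** Fix the features, $x$ and the seed. The functions $\chi_A=\prod_{l\in A}(y_l-q)/\sqrt{q(1-q)}$ form an orthonormal basis for functions of the labels. Write $g_Q=\sum_{A\subseteq Q}\hat g_Q(A)\chi_A$. Then

$$D_i(S)=\frac1{\sqrt{q(1-q)}}\sum_{A\subseteq S}\hat g_{S\cup\{i\}}(A\cup\{i\})\,\chi_A .$$

Since $k\le(n-1)/2$, a fixed set $A$ lies in $S$ with probability at most $2^{-|A|}$. Apply Parseval's identity to $\mathbb E_SD_i$, and then Cauchy–Schwarz to each coefficient:

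$$\mathbb E_y(\mathbb E_SD_i)^2\le\frac1{q(1-q)}\,\mathbb E_S\sum_{A\subseteq S}2^{-|A|}\,\hat g_{S\cup\{i\}}(A\cup\{i\})^2 .$$

Now average over $i$. The set $Q=S\cup\{i\}$ is a uniform $(k+1)$-set, and $i$ is uniform in $Q$. The right side becomes

$$\frac1{q(1-q)(k+1)}\,\mathbb E_Q\sum_{\varnothing\ne A\subseteq Q}|A|\,2^{1-|A|}\,\hat g_Q(A)^2 .$$

Here $|A|2^{1-|A|}\le1$. The nonconstant squared coefficients sum to the variance of a bit, which is at most $1/4$. Therefore

$$\mathbb E(\mathbb E_SD_i)^2\le\frac1{(1-b^2)(k+1)}\le\frac2{k+1}.\tag{A.2}$$

**(3) The second moments are large.** Let $\psi(b)=\mathbb E\,g_Q$, which is a polynomial in $b$. Under $P_b$, a classifier $h$ has risk $(1+b)/2-b\,P_X(h=1)$. The accuracy assumption thus gives $\psi(4\varepsilon)\ge3/4$ and $\psi(-4\varepsilon)\le1/4$.

Differentiating the law of one label at a time gives the Margulis–Russo formula (O'Donnell, 2014, Chapter 8):

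$$\psi'(b)=\frac{k+1}2\,\mathbb E\,D_i(S).$$

Since $D_i^2\ge D_i$, inequality (A.2) yields

$$w_k(b)\ge\frac{2}{k+1}\big(\psi'(b)-1\big).$$

By Jensen's inequality, (A.2) also yields $\psi'(b)\le\sqrt n$.

Let $J=\{b:\ 1/(16\sqrt n)\le|b|\le4\varepsilon\}$. The rest of $[-4\varepsilon,4\varepsilon]$ contributes at most $1/8$ to $\int\psi'$, so $\int_J\psi'\ge3/8$. The length of $J$ is at most $8\varepsilon\le1/4$. Consequently

$$\int_Jw_k(b)\,db\ge\frac1{4n}.\tag{A.3}$$

**(4) Summing over strata.** Put $H(b)=n^{-2}\sum_{k\in K}w_k(b)/m_k$. We have $|K|\ge n/8$ and $\sum_{k\in K}1/m_k\ge|K|^2/m'$. So (A.3) gives $\int_JH\ge c/(m'n)$.

Let $V_*=\sup_{|b|\le4\varepsilon}V$. For finite $T$, (A.1) gives $H\le CTV_*$. Integrating over $J$ proves (a), which is trivial for $T=\infty$.

For (b), note that $t^2\le1/n+1/T\le256b^2+1/T$ on $J$. Thus (A.1) gives $H(b)\le CV_*/(b^2+t^2)$ on $J$, and

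$$\frac c{m'n}\le V_*\int_J\frac{db}{b^2+t^2}\le V_*\min\Big(\frac\pi t,\frac{8\varepsilon}{t^2}\Big).$$

This proves (b). ∎

### Appendix B. Proof of Theorem 4.2

Fix $k$, and write $\gamma=\gamma_k$ and $\kappa=k\gamma$. Then $\kappa\ge1$ and $k\gamma^\beta=\kappa^2$.

If $\beta=0$, let $h^*$ be any member of $\mathcal H$ with $\mathcal E(h^*)\le1/k$, and use $\rho\le1$ in place of the margin condition. In all cases put $e(h)=R(h)-R(h^*)\ge-1/k$.

For $u\in\{k,k+1\}$ define

$$w_h(z)=\mathbf 1[h^*(x)\ne y]-\mathbf 1[h(x)\ne y],\qquad W_u(h)=\sum_{l\le u}w_h(z_l),$$

$$Z_u=\kappa+\sup_{h\in\mathcal H}\Big\{W_u(h)+\frac k2e(h)\Big\}.$$

Then $Z_u\ge\kappa\ge1$ and $|Z_{k+1}-Z_k|\le1$, so $Z_k$ and $Z_{k+1}$ are within a factor of two.

The ERM output $\hat h_u$ on $z_1,\dots,z_u$ is the first maximizer of $W_u$. In particular $W_u(\hat h_u)\ge0$, and hence

$$W_u(\hat h_u)\le Z_u,\qquad|e(\hat h_u)|\le2Z_u/k,\qquad\rho(\hat h_u)\le C(Z_u/k)^\beta.\tag{B.1}$$

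**(1) Moments of $Z_u$.** We use the standard chaining bound (Vershynin, 2018, Section 8.3). For a class of $\{0,1\}$-valued functions $\varphi$ of VC dimension $d$, any $\nu$ points, and independent uniform signs $\xi_l$, it states that

$$\mathbb E\sup_\varphi\Big|\sum_{l\le\nu}\xi_l\varphi(z_l)\Big|\le C(d)\sqrt\nu .$$

By the bounded differences inequality, the eighth moment of this supremum is at most $C(d)\nu^4$. The loss class of $\mathcal H$ has VC dimension $d$, so the same bound holds for the functions $w_h$.

For $v\ge\gamma$ let $M(v)=\sup_{e(h)\le v}|W_k(h)+ke(h)|$, a supremum of centered sums. By Definition 3.2, all the functions $w_h$ involved vanish outside one set of probability at most $Cv^\beta$. This is trivial for $\beta=0$. Let $\nu$ be the binomial number of sample points in that set. Symmetrization and $kv^\beta\ge1$ give

$$\mathbb E\,M(v)^8\le C\,\mathbb E\,\nu^4\le C(kv^\beta)^4 .$$

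By Markov's inequality, for $\lambda\ge1$,

$$\mathbb P\big(M(2\lambda\gamma)>\lambda\kappa/2\big)\le C\lambda^{4\beta-8}\le C\lambda^{-4}.$$

Suppose $Z_k>(1+\lambda)\kappa$. Then some $h$ has $W_k(h)+ke(h)>\lambda\kappa+ke(h)/2$.

- If $e(h)\le2\lambda\gamma$, then $M(2\lambda\gamma)>\lambda\kappa/2$.
- If $2^j\lambda\gamma<e(h)\le2^{j+1}\lambda\gamma$ with $j\ge1$, then $M(2^{j+1}\lambda\gamma)>2^j\lambda\kappa/2$.

A union bound gives $\mathbb P(Z_k>(1+\lambda)\kappa)\le C\lambda^{-4}$. Therefore

$$\mathbb E\,Z_u^3\le C\kappa^3.\tag{B.2}$$

Together with (B.1) and $\mathcal E\le e+1/k$, this proves the first claim.

**(2) A weighted probability of change.** Let $I=\mathbf 1[\hat h_k\ne\hat h_{k+1}]$ and $z=z_{k+1}$. We claim that

$$I=w_{\hat h_{k+1}}(z)-w_{\hat h_k}(z).$$

The right side is a difference of two zero-one losses, so it is an integer that is at most $1$. It is zero when $I=0$. Suppose it is at most zero. Since $W_k(\hat h_k)\ge W_k(\hat h_{k+1})$, optimality of $\hat h_{k+1}$ forces the two classifiers to tie for both $W_k$ and $W_{k+1}$. The tie-breaking rule then makes them equal. This proves the claim.

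Multiplying by $Z_{k+1}^2$ gives

$$\mathbb E[Z_{k+1}^2I]=\mathbb E[Z_{k+1}^2w_{\hat h_{k+1}}(z)]-\mathbb E[Z_k^2w_{\hat h_k}(z)]-\mathbb E[(Z_{k+1}^2-Z_k^2)w_{\hat h_k}(z)].$$

Both $Z_{k+1}$ and $\hat h_{k+1}$ are symmetric in the $k+1$ points. So the first term equals $\mathbb E[Z_{k+1}^2W_{k+1}(\hat h_{k+1})]/(k+1)$.

The point $z$ is independent of $(Z_k,\hat h_k)$. So the second term, with its sign, equals $\mathbb E[Z_k^2e(\hat h_k)]$.

Finally, $|Z_{k+1}^2-Z_k^2|\le3Z_k$. So the third term is at most $3\mathbb E[Z_k\rho(\hat h_k)]$ in absolute value.

By (B.1) and (B.2),

$$\mathbb E[Z_{k+1}^2I]\le C\big(\kappa^3/k+\kappa\gamma^\beta\big)\le C\kappa^2\gamma.\tag{B.3}$$

**(3) The test set.** By exchangeability take $S=\{1,\dots,k\}$ and $i=k+1$. Given the training data, $\Delta_i(S)$ is an average of $T$ i.i.d. variables, all of which vanish when $I=0$. Their mean is $e(\hat h_k)-e(\hat h_{k+1})$, and their second moment is at most $\rho(\hat h_k)+\rho(\hat h_{k+1})$. By (B.1) and $Z_{k+1}\ge\kappa$,

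$$\mathbb E[\Delta_i(S)^2\mid z_1,\dots,z_{k+1}]\le C\,I\,(Z_{k+1}/\kappa)^2\,(\gamma^2+\gamma^\beta/T).$$

Apply (B.3) and $\gamma^\beta=k\gamma^2$ to get $\mathbb E\,\Delta_i(S)^2\le C\gamma^3(1+k/T)$. A variance is at most a second moment, so the bound on $s_k^2$ follows. ∎

### Appendix C. Proof of Theorem 4.3

**Lower bound.** Let $P_X$ be the point mass at a point $x_0$ where two members of $\mathcal H$ disagree. Then $\inf_{\mathcal H}R$ is the Bayes risk of each $P_b$, so Theorem 4.1(b) applies.

**Upper bound and (i).** By Theorem 4.2 with $\beta=0$, ERM on $k$ points has expected excess risk at most $C_1/\sqrt k$ for some $C_1=C_1(d)\ge1$. Take $C_0=2C_1$ and

$$r=\max\{\lceil C_1^2/\varepsilon^2\rceil,\ \min(n,T)\}.$$

Since $C_1^2/\varepsilon^2\le n/4$, we have $2\le r\le n$, and Algorithm 1 is $\varepsilon$-accurate. Put $v=r^{-1/2}+r^{1/2}/T$. Because $1/T\le t^2$,

$$n^{-1/2}\le v\le C(t+t^2/\varepsilon).$$

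For $1\le k<r$ the cap is inactive, and Theorem 4.2 gives $s_k^2\le C(k^{-3/2}+v/k)$.

For $k\ge r$, adding $i$ changes the retained set with probability $r/(k+1)$, independently of the data. When it does, the old and new retained sets share $r-1$ points. Compare ERM on each with ERM on these shared points. By Theorem 4.2, the mean squared change in utility is at most $Cv/r$. Thus $s_k^2\le Cv/k$.

For $-1<a<-1/2$, it follows that

$$V=\frac{\sum_{j=1}^nj^a}{n^2m}\sum_{k\ge1}s_k^2(k+1)^{-a}\le\frac{C\,n^{1+a}}{n^2m}\big(n^{-1/2-a}+v\,n^{-a}\big)\le\frac{Cv}{mn}.$$

**(ii)** For $a\le-1$,

$$\frac{m'}m\le\frac{n\,(n/4)^a}{\sum_{j\le n/4}j^a}\le\frac4{\sum_{j\le n/4}1/j}\le\frac C{\log n}.$$

Now apply Theorem 4.1(b).

**(iii)** Use $P_{1/2}$ with the point mass at $x_0$. Let $y_0$ be the prediction at $x_0$ of the first member of $\mathcal H$, so that ERM resolves ties in favor of $y_0$. With probability at least $1/4$ we have $y_i=y_0$. In that case ERM predicts $y_0$ when trained on $\{i,l\}$, and $y_l$ when trained on $\{l\}$. Hence

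$$\Delta_i(\{l\})=\hat b\,(y_0-y_l),$$

where $\hat b$ is the test average of $2y-1$. We have $\mathbb E\,\hat b^2\ge1/4$, and the expected variance of $y_l$ over $l\ne i$ is $\frac3{16}\cdot\frac{n-2}{n-1}$. So $s_1^2\ge c$.

Since $m_1\le Cmn^{-1-a}$, we obtain $V\ge c\,n^{a-1}/m$. For $T\ge n$ the minimax order is $n^{-3/2}/m$. ∎

### Appendix D. Proof of Theorem 4.4

Constants depend only on $\beta$ and $L$, and $k_0$ is taken large enough for each estimate below.

**(1) The distribution.** For $j\ge1$ put

$$\mu_j=(16^\beta-1)16^{-j\beta},\qquad b_j=\tfrac12\,16^{-j(1-\beta)},\qquad\delta_j=\mu_jb_j .$$

Then $\sum_j\mu_j=1$ and $\sum_{l>j}\delta_l=\delta_j/15$. Under $P_*$, the feature equals $j$ with probability $\mu_j$, and the label is then $1$ with probability $(1+b_j)/2$. Let $P^{(j)}$ be the same distribution with $b_j$ replaced by $-b_j$ at the single point $j$.

The best threshold is $h_\infty$ under $P_*$ and $h_{j-1}$ under $P^{(j)}$. Take any other threshold, and let $l$ be the first point where it differs from the best one. The best one predicts the likelier label at $l$. Hence

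$$\rho\le16^{-(l-1)\beta},\qquad\mathcal E\ge\tfrac{14}{15}\delta_l\ge\tfrac\beta{24}\,16^{-(l-1)},$$

where we used $16^\beta-1\ge\beta\ln16$. Since $(24/\beta)^\beta\le24$, all these distributions lie in $\mathcal P_\beta$.

For $k\ge k_0$, let $j=j(k)$ be the largest index with $\delta_j\ge16L\gamma_k$. Then

$$\delta_j\asymp\gamma_k,\qquad\mu_j\asymp\gamma_k^\beta,\qquad k\mu_jb_j^2\asymp1,\qquad k\mu_j\to\infty\ \text{ as }k\to\infty.\tag{D.1}$$

Every classifier $g$ has $\mathcal E(g)\ge\delta_j(1-g(j))$ under $P_*$, and $\mathcal E(g)\ge\delta_j(g(j)-1/15)$ under $P^{(j)}$. Train the learner on $k+1$ points. Under $P_*$ it predicts $0$ at $j$ with probability at most $1/16$. Under $P^{(j)}$ it predicts $1$ at $j$ with probability at most $1/16+1/15$.

**(2) The prediction has a jump near the typical label count.** By symmetry it suffices to treat player $1$. Fix $k_0\le k\le n/3$, and let $j=j(k)$ and $q=(1+b_j)/2$. Let $S$ be a uniform $k$-subset of $N\setminus\{1\}$. Let $W$ be the multiset of its points with $x\ne j$, and let $\nu=k-|W|$.

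For $0\le u\le\nu+1$, let $G(u)$ be the prediction at $j$ after training on $W$, $u$ copies of $(j,1)$ and $\nu+1-u$ copies of $(j,0)$. The function $G$ is determined by $W$ and the seed. Their joint law is the same under $P_*$ and $P^{(j)}$.

Given $W$ and the seed, draw $u_\pm\sim\operatorname{Bin}(\nu+1,(1\pm b_j)/2)$. Then $G(u_+)$ is distributed as the prediction from $k+1$ points of $P_*$, conditioned on the last feature being $j$. The same holds for $G(u_-)$ and $P^{(j)}$.

This conditioning has little effect. Let $\Phi\in[0,1]$ be symmetric in $k+1$ points, and let $\nu'$ count those with feature $j$. Then

$$\mathbb E[\Phi\mid x_{k+1}=j]=\mathbb E\Big[\Phi\,\frac{\nu'}{(k+1)\mu_j}\Big]\le\mathbb E\,\Phi+(k\mu_j)^{-1/2}.$$

By step (1), therefore, $G(u_+)=1$ and $G(u_-)=0$ with probability at least $3/4$.

By (D.1) and Chebyshev's inequality, there is a constant $\Lambda$ such that, with probability at least $3/4$, both $k\mu_j/2\le\nu\le3k\mu_j/2$ and $|u_\pm-q\nu|\le\Lambda\sqrt\nu$. So the following event $E_1$, which is determined by $W$ and the seed, has probability at least $1/2$:

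$$\tfrac12k\mu_j\le\nu\le\tfrac32k\mu_j,\quad\text{and}\quad G(u_0)\ne G(u_0+1)\ \text{ for some }u_0\text{ with }|u_0-q\nu|\le\Lambda\sqrt\nu .$$

**(3) The jump creates variance within a fixed data set.** Let $u$ be the number of copies of $(j,1)$ in $S$, and put $D(S)=G(u+1)-G(u)$. On $E_1$, this quantity takes different values at $u=u_0$ and $u=u_0+1$, because a bit cannot move twice in the same direction.

Let $E_2$ be the event that at least $3k\mu_j/2$ points outside $S\cup\{1\}$ have feature $j$. It is independent of $E_1$. It has probability at least $1/2$, since $n-1-k\ge2k-1$.

Whenever there are enough points, pair the $\nu$ points of $S$ that have feature $j$ with distinct, uniformly chosen such points outside $S\cup\{1\}$. This is possible on $E_1\cap E_2$. Let $\mathcal G$ be generated by the data, the seed, the indices of $W$ and the *unordered* pairs. Given $\mathcal G$, the set $S$ takes one member of each pair, uniformly and independently. Thus

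$$u\sim A+\operatorname{Bin}(M,1/2),$$

where $A$ counts the pairs labelled $(1,1)$ and $M$ counts the pairs with unequal labels.

Given the features, $S$, $W$, the seed and the pairing, the $2\nu$ paired labels are i.i.d. Bernoulli$(q)$, with $1/2\le q\le3/4$. By Chebyshev's inequality, the event

$$E_3=\{M\ge\nu/10,\ |A+M/2-q\nu|\le\sqrt\nu\}$$

has conditional probability at least $1/2$.

On $E_1\cap E_2\cap E_3$, the de Moivre–Laplace local limit theorem shows that $u_0$ and $u_0+1$ each have probability at least $c/\sqrt\nu$ given $\mathcal G$. Hence $\operatorname{Var}(D\mid\mathcal G)\ge c(k\mu_j)^{-1/2}$ with probability at least $1/8$.

Write $\operatorname{sd}_k=\sqrt{\operatorname{Var}_S}$. The law of total variance and concavity of the square root give

$$\mathbb E\operatorname{sd}_kD\ge\mathbb E\sqrt{\operatorname{Var}(D\mid\mathcal G)}\ge c(k\mu_j)^{-1/4}.$$

Now let $Y_l(S)=\mathcal A(S\cup\{1\})(l)-\mathcal A(S)(l)$. Then $D$ is the difference between $Y_j$ with $z_1=(j,1)$ and $Y_j$ with $z_1=(j,0)$. Given $x_1=j$, each of these cases has probability at least $1/4$. By the triangle inequality,

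$$\mathbb E[\operatorname{sd}_kY_j\mid x_1=j]\ge c(k\mu_j)^{-1/4}.\tag{D.2}$$

**(4) Other predictions cannot cancel this variance.** Fix the training data and the seed. We have $\Delta_1=\sum_l\hat\delta_lY_l$, where $\hat\delta_l$ is the test average of $(2y-1)\mathbf 1[x=l]$ and has mean $\delta_l$. For a set $K'$ of strata, define the seminorm $\|\Phi\|=\sum_{k\in K'}\operatorname{sd}_k\Phi$. We claim that

$$\mathbb E_{\rm test}\|\Delta_1\|^2\ge c\,(\delta_j^2+\mu_j/T)\,\|Y_j\|^2.\tag{D.3}$$

For the first term, Jensen's inequality bounds the left side below by $\|\sum_l\delta_lY_l\|^2$. Suppose $Y_j(S)\ne Y_j(S')$, and let $l_0\le j$ be the first index with $Y_{l_0}(S)\ne Y_{l_0}(S')$. Then

$$\Big|\sum_l\delta_l\big(Y_l(S)-Y_l(S')\big)\Big|\ge\Big(1-\frac2{15}\Big)\delta_{l_0}\ge\frac{13}{30}\,\delta_j\,|Y_j(S)-Y_j(S')|.$$

A variance is half the mean squared difference of two independent copies. So $\|\sum_l\delta_lY_l\|\ge\frac{13}{30}\delta_j\|Y_j\|$.

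For the second term, redraw the labels of the test points with feature $j$, obtaining $\hat\delta'_j$ and $\Delta'_1$. Then $\Delta_1-\Delta_1'=(\hat\delta_j-\hat\delta'_j)Y_j$, and

$$4\,\mathbb E_{\rm test}\|\Delta_1\|^2\ge\mathbb E(\hat\delta_j-\hat\delta_j')^2\,\|Y_j\|^2=\frac{2(1-b_j^2)\mu_j}T\,\|Y_j\|^2 .$$

This proves (D.3).

**(5) Summing over strata.** Let $K_j=\{k\in[k_0,n/3]:j(k)=j\}$. For $k\in K_j$, (D.1) gives

$$\mu_j(\delta_j^2+\mu_j/T)(k\mu_j)^{-1/2}\asymp f(k)^2 .$$

Combine this with (D.2), (D.3) and Jensen's inequality. For every $K'\subseteq K_j$,

$$\mathbb E\Big[\mathbf 1[x_1=j]\Big(\sum_{k\in K'}\sigma_{1,k}\Big)^2\Big]\ge c\Big(\sum_{k\in K'}f(k)\Big)^2.\tag{D.4}$$

Taking $K'=\{k\}$ proves (a).

The function $f$ changes by a bounded factor when $k$ does, uniformly in $T$. Hence $\sum_{k_0\le k\le n/3}f(k)\ge cF$, and (b) follows from $V\ge(\sum_ks_k)^2/(n^2m)$.

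For (c), put $F_j=\sum_{k\in K_j}f(k)$. The events $x_1=j$ are disjoint, so (D.4) gives $n^2mV^\circ\ge c\sum_jF_j^2$. Only $O(\log n)$ of the sets $K_j$ are nonempty. By Cauchy–Schwarz the sum is at least $cF^2/\log n$.

Finally, $f(k)\asymp k^{-p}+k^{1/2-p}/\sqrt T$ with $p=3/(4-2\beta)<3/2$. If $\beta\ne1/2$, then $p\ne1$, and summing gives $F\le C(1+nf(n))$. The set $K_j$ containing $k_0$ has $F_j\ge c$. The interval $[n/6,n/3]$ meets at most two of the sets $K_j$, so one of them has $F_j\ge c\,nf(n)$. Thus $\max_jF_j\ge cF$, which completes (c). ∎

### Appendix E. Proof of Proposition 4.1

Let $S_k,S'_k$ be independent uniform $k$-subsets of $N$, and define the vector

$$X_k=\frac n{k(n-k)}\big(U(S_k)-U(S_k')\big)\Big(\mathbf 1_{S_k}-\frac kn\mathbf 1\Big).$$

For fixed data, coordinate $i$ of $X_k$ has mean

$$\frac1n\big(\mathbb E[U(S_k)\mid i\in S_k]-\mathbb E[U(S_k)\mid i\notin S_k]\big).$$

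Regrouping the definition of $\phi_i$ by coalition size gives $\phi=\frac{U(N)}n\mathbf 1+\sum_{k=1}^{n-1}\mathbb E X_k$.

Compare $U(S_k)$ and $U(S'_k)$ with the test accuracy of a fixed member of $\mathcal H$ whose excess risk is at most $1/k$. Theorem 4.2 gives $\mathbb E(U(S_k)-U(S'_k))^2\le C(1/k+1/T)$, where the expectation now includes the data. Therefore $\mathbb E\|X_k\|_2^2\le C\pi_k^2$, with

$$\pi_k=(k^{-1/2}+T^{-1/2})\big(k^{-1/2}+(n-k)^{-1/2}\big),\qquad\Pi=\sum_k\pi_k\le C\big(\log n+\sqrt{n/T}\big).$$

Estimate $\mathbb EX_k$ by the mean of $\lceil nm\,\pi_k/\Pi\rceil$ independent copies. This uses at most $2nm+2n$ evaluations in all. The expected variances of the $n$ coordinates sum to at most $C\Pi^2/(nm)$. Dividing by $n$ proves the claim. ∎
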